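\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pbb{\mathbb{P}}
\def\X{\mathcal{X}}
\def\Gf{\mathcal{G}}
\def\Loss{\mathcal{L}}
\def\V{\mathcal{V}}
\def\Q{\mathcal{Q}}
\def\N{\mathcal{N}}
\def\lmin{\lambda_{\min}}
\def\xb{\bm{x}}
\def\yb{\bm{y}}
\def\zb{\bm{z}}
\def\ub{\bm{u}}
\def\vb{\bm{v}}
\def\wb{\bm{w}}
\def\rb{\bm{r}}
\def\qb{\bm{q}}
\def\eb{\bm{e}}
\def\fb{\bm{f}}
\def\gb{\bm{g}}
\def\bb{\bm{b}}
\def\db{\bm{d}}
\def\mb{\bm{m}}
\def\tb{\bm{\theta}}
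\def\xib{\bm{\xi}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Global Convergence of Partially-Trained Three-Layer\\ Neural Networks without Large Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To explain how wide neural networks fit their data while learning features, earlier work has analyzed noiseless gradient flow in mean-field limits. The resulting guarantees typically assume either that the flow converges or that the output weights are initially large. In this work, we remove the second kind of assumption, without adding the first, for three-layer networks with a random untrained first layer under the maximal-update scaling. For a class of bounded activations that includes tanh, and for any compactly supported initialization of the trainable output layer, we prove that the mean-field training loss tends to zero at least polynomially for every label vector. Outside an explicit finite union of hyperplanes of labels, it decays at a linear rate. For these labels we also show that finite networks follow the limit uniformly in time, with an error of order one over the square root of the width. Finally, we show by an example that under the classical mean-field scaling the loss can stay bounded away from zero, which separates the two regimes.
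\end{abstract}

\section{Introduction}
Gradient descent routinely fits a neural network (NN) to its training data although the loss is not convex, and infinite-width limits are a principal tool for explaining why. In the Neural Tangent Kernel limit, the loss decays exponentially in time, that is, at a \emph{linear rate}, but the hidden features do not move \citep{jacot2018,du2019,chizat2019}. In the \emph{mean-field (MF)} limit of two-layer ($2$L) NNs the features do move \citep{mei2018,chizat2018,rotskoff2018,sirignano2020}. There, however, the general theorems on noiseless gradient flow (GF) say only that \emph{if} the flow converges, then its limit is a global minimizer.

A model for which more is known is the \emph{partially-trained three-layer (P-$3$L) NN},
\begin{equation}
\label{eq:p3l}
f^{\mb}(\xb)=\frac{1}{m_2}\sum_{i=1}^{m_2}a_i\,\sigma_2\big(h_i(\xb)\big),\qquad
h_i(\xb)=\frac{1}{m_1^{\alpha}}\sum_{j=1}^{m_1}W_{ij}\,\sigma_1(\zb_j\cdot\xb).
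\end{equation}
Here $\mb=(m_1,m_2)$ lists the widths, the $\zb_j$ are random and frozen, and the $a_i$ and $W_{ij}$ are trained. The exponent $\alpha=1/2$ gives the maximal-update ($\mu$P) scaling of \citet{yang2021}, and $\alpha=1$ gives the classical MF scaling.

\citet{cvb2026} construct the infinite-width limit of \eqref{eq:p3l} for $\alpha\geq1/2$ and prove two main theorems about it. The first says that finite networks converge to the limit at each fixed time. The second says that the limiting loss on $n$ samples decays at a linear rate, provided that the initial law of the $a_i$ puts mass above a threshold $\hat a$. The threshold in their proof is at least of order $|\yb|/\sqrt{\lmin(G)}$, where $\yb\in\R^n$ is the label vector and $G$ is the Gram matrix of the first layer. For labels of order one, this is at least of order $\sqrt n$. The threshold makes training end before a fixed fraction of the neurons can leave the region where $|\sigma_2'|$ is bounded below. For small or moderate output weights this argument is unavailable, and it was not known whether the loss tends to zero at all.

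In this work, we show that for $\alpha=1/2$ and the usual bounded activations, no threshold is needed once the output layer is trained. We allow the neurons to saturate, and use instead the fact that saturated neurons can express only finitely many patterns on the training set. This forces the residual to converge, and the neurons in the tails of the Gaussian initialization then force its limit to be zero. The same finiteness gives the rate, which in turn allows us to make the MF limit uniform in time.

\subsection{Related works}
\paragraph{Conditional global convergence.}
\citet{chizat2018} show for $2$L NNs that a non-optimal measure cannot be the limit of GF, because some of the mass would be trapped in a region where its output weights grow without bound. \citet{petit2026} correct this construction for bounded activations and extend it to further models under the name of \emph{escape regions}. Convergence of the flow remains a hypothesis in both works. For ReLU networks, \citet{wojtowytsch2020} reduces global convergence to the convergence of the velocity potential. The guarantees of \citet{pham2021} for three-layer NNs and of \citet{chen2025} for deep NNs under $\mu$P also assume a form of convergence. Our Lemma~\ref{lem:escape} is an escape-region argument in the sense of these works. The new ingredient is Lemma~\ref{lem:residual}, which proves the convergence that such an argument requires.

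\paragraph{Convergence rates with feature learning.}
The results closest to ours are the theorem of \citet[Section 7]{cvb2026} described above and its finite-width predecessor for frozen output weights \citep{chen2022}. Both need large output weights. Linear rates are also known when noise and regularization are added to the dynamics \citep{nitanda2022,chizat2022}, and for $2$L \emph{linear} networks \citep{zhang2026}. \citet{chizat2026} obtain local polynomial rates for $2$L ReLU networks under the population loss. Our results are global and concern nonlinear networks trained without noise, but they rely on the training set being finite.

\paragraph{MF limits over long times.}
The finite-width bounds of \citet[Section 6]{cvb2026} come from Gr\"onwall's inequality, and those authors leave open whether the dependence on time can be reduced. For $2$L NNs, \citet{chen2020} and \citet{glasgow2026} show that fast decay of the MF loss $\Loss_t$ controls the fluctuations at all times. In particular, the latter obtain non-asymptotic uniform bounds by assuming $\int_0^\infty\sqrt{\Loss_t}\,dt<\infty$. \citet{wang2027} show that when the loss decays slowly, the uniform error may be only logarithmically small in the width. Our Theorem~\ref{thm:uniform} follows the principle of \citet{glasgow2026}. It adds the error from the random first layer, and the decay it needs is supplied by Theorem~\ref{thm:main}.

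\subsection{Our contributions}
We consider $L_2$ regression by GF with a trainable output layer and a bounded activation $\sigma_2$, such as tanh, the logistic function, erf, arctan, softsign or sine.
\begin{itemize}
\item For $\alpha=1/2$, we prove that the MF loss tends to zero at least polynomially for \emph{every} label vector and every compactly supported law of the initial output weights, including the point mass at zero. The rate is linear unless the labels lie in an explicit finite union of hyperplanes (Theorem~\ref{thm:main}).
\item For labels outside these hyperplanes, we bound the distance between the finite network and its limit by $O(m_1^{-1/2}+m_2^{-1/2})$ uniformly in time. Sufficiently wide finite networks therefore also converge at a linear rate (Theorem~\ref{thm:uniform}).
\item For $\alpha>1/2$, we prove that a condition on the initialization cannot be dispensed with: on two data points, the loss can stay above a positive constant for an open set of labels (Proposition~\ref{prop:counter}).
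\end{itemize}
Table~\ref{tab} compares the results for $\alpha=1/2$ with the earlier ones.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
 & \citet{cvb2026} & This work\\ \hline
Loss tends to zero & large output weights & any scale, all labels\\ \hline
Linear-rate decay & large output weights & any scale, almost all labels\\ \hline
MF limit & each fixed time & uniform in time, almost all labels\\ \hline
\end{tabular}
\caption{Guarantees for $\alpha=1/2$ with a trainable output layer and, for example, $\sigma_2=\tanh$.}
\label{tab}
\end{table}

\section{Problem setup}
Let $\X\subseteq\R^d$ be compact. We are given inputs $\xb_1,\dots,\xb_n\in\X$ and labels $\yb\in\R^n$, and the training loss of a function $f$ is $\frac1{2n}\sum_k(f(\xb_k)-y_k)^2$. From now on we write $\sigma=\sigma_2$. At $t=0$, the parameters $a_i$, $W_{ij}$ and $\zb_j$ are drawn independently from $\rho_a$, $\N(0,1)$ and $\rho_{\zb}$.

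\begin{assumption}
\label{ass:init}
$\rho_a$ is supported in a bounded interval $[-a_{\max},a_{\max}]$, $\rho_{\zb}$ is sub-Gaussian, and $\sigma_1$ is Lipschitz.
\end{assumption}
\begin{assumption}
\label{ass:sigma}
$\sigma$ is bounded, non-constant and differentiable, and $\sigma'$ is bounded and $\mathtt L$-Lipschitz.
\end{assumption}

The first layer enters the dynamics through the kernels
\[
\hat\Gf(\xb,\xb')=\frac1{m_1}\sum_{j=1}^{m_1}\sigma_1(\zb_j\cdot\xb)\,\sigma_1(\zb_j\cdot\xb'),\qquad \Gf(\xb,\xb')=\E\,\hat\Gf(\xb,\xb').
\]
Let $\hat G$ and $G$ be their $n\times n$ Gram matrices on the training inputs.

\begin{assumption}
\label{ass:G}
$G$ is positive definite.
\end{assumption}
This holds for any $n$ and $d$ if, for instance, $\sigma_1$ is ReLU, $\rho_{\zb}$ is standard Gaussian, and the inputs are nonzero and pairwise non-parallel \citep{du2019}.

Following \citet{cvb2026}, we run GF with learning rate $m_2m_1^{2\alpha-1}$ for the $W_{ij}$ and $\beta m_2$ for the $a_i$. \emph{Throughout, $\beta>0$ is fixed but arbitrary.} Let $\Loss^{\mb}_t$ be the loss at time $t$, and put $\hat r_{t,k}=(y_k-f_t^{\mb}(\xb_k))/n$. Then
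\begin{equation}
\label{eq:finite}
\dot a_{i,t}=\beta\sum_{k=1}^n\hat r_{t,k}\,\sigma\big(h_{i,t}(\xb_k)\big),\qquad
\dot h_{i,t}=a_{i,t}\sum_{k=1}^n\hat r_{t,k}\,\sigma'\big(h_{i,t}(\xb_k)\big)\,\hat\Gf(\xb_k,\cdot).
\end{equation}
The MF dynamics describes one random neuron $(a_t,h_t)$, where $h_t$ is a continuous function on $\X$:
\begin{equation}
\label{eq:mf}
\dot a_t=\beta\sum_{k=1}^n r_{t,k}\,\sigma\big(h_t(\xb_k)\big),\qquad
\dot h_t=a_t\sum_{k=1}^n r_{t,k}\,\sigma'\big(h_t(\xb_k)\big)\,\Gf(\xb_k,\cdot).
\end{equation}
Here $f_t(\xb)=\E[a_t\sigma(h_t(\xb))]$ and $r_{t,k}=(y_k-f_t(\xb_k))/n$. The initial weight $a_0\sim\rho_a$ is independent of $h_0$. If $\alpha=1/2$, then $h_0$ is a centered Gaussian process with covariance $\Gf$, and if $\alpha>1/2$, then $h_0=0$. \citet[Sections 4--6]{cvb2026} prove that \eqref{eq:mf} has a solution for all $t\geq0$ and that, for symmetric $\rho_a$, $f_t^{\mb}(\xb)\to f_t(\xb)$ almost surely for each fixed $t$ and $\xb$. Our theorems use only the existence of the solution.

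\subsection{Additional notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\odot$ for the entry-wise product, and $\eb_1,\dots,\eb_n$ for the standard basis of $\R^n$. The functions $\sigma$ and $\sigma'$ act on vectors entry by entry. The letters $C$ and $c$ denote positive deterministic constants that may change from line to line. They may depend on the training set, $\X$, $\beta$, the activations and the initial laws, but not on time or on the widths.

\section{The Mean-Field Dynamics on the Training Set}
\label{sec:train}
Put $\ub_t=(h_t(\xb_k))_{k\leq n}$ and $\fb_t=\E[a_t\sigma(\ub_t)]$. Then \eqref{eq:mf} contains the closed system
\begin{equation}
\label{eq:au}
\dot a_t=\beta\,\rb_t\cdot\sigma(\ub_t),\qquad
\dot\ub_t=a_t\,G\big(\rb_t\odot\sigma'(\ub_t)\big),\qquad
\rb_t=\frac{\yb-\fb_t}{n},
\end{equation}
and the MF loss is $\Loss_t=\frac n2|\rb_t|^2$. We take $\alpha=1/2$ everywhere except in Section~\ref{sec:counter}, so that $\ub_0\sim\N(0,G)$ has full support in $\R^n$.

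On bounded time intervals, $a_t$, $\dot a_t$ and $\dot\ub_t$ are bounded uniformly over the neurons, so we may differentiate under the expectation. This gives
\begin{equation}
\label{eq:r}
\dot\rb_t=-\frac1nK_t\rb_t,\qquad \dot\Loss_t=-\rb_t^\top K_t\rb_t,
\end{equation}
where $K_t=\E[\mathsf k(a_t,\ub_t;G)]$ and
\[
\mathsf k(a,\ub;G)=\beta\,\sigma(\ub)\sigma(\ub)^\top+a^2\diag(\sigma'(\ub))\,G\,\diag(\sigma'(\ub)).
\]
For every $\vb\in\R^n$,
\begin{equation}
\label{eq:Klower}
\vb^\top K_t\vb\;\geq\;\beta\,\E\big[(\vb\cdot\sigma(\ub_t))^2\big]+\lmin(G)\,\E\big[a_t^2\,|\vb\odot\sigma'(\ub_t)|^2\big].
\end{equation}
Since \eqref{eq:r} is linear in $\rb_t$, the residual either vanishes identically or never vanishes. In the latter case we define $\tb_t=\rb_t/|\rb_t|$ and $D_t=\tb_t^\top K_t\tb_t$, so that
\begin{equation}
\label{eq:norm}
\frac{d}{dt}|\rb_t|=-\frac1n D_t\,|\rb_t|.
\end{equation}

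The velocities in \eqref{eq:au} are linear in the residual, so the natural clock for the neurons is
\[
s_t=\int_0^t|\rb_{t'}|\,dt',\qquad t\in[0,\infty].
\]
Let $\Q=\{\inf\sigma,\sup\sigma\}^n$. A neuron whose activations start close to a point of $\Q$ has small derivatives $\sigma'$, and it stays close to that point for a long time on this clock.

\begin{lemma}[Slow neurons]
\label{lem:slow}
Suppose Assumptions~\ref{ass:init}--\ref{ass:G} hold. For every $\qb\in\Q$, $\bar s<\infty$ and $\epsilon>0$, there is an event of positive probability on which $|\sigma(\ub_t)-\qb|\leq\epsilon$ for all $t$ such that $s_t\leq\bar s$.
\end{lemma}

These neurons keep the kernel positive definite as long as the clock is bounded, however large the bound is.

\begin{lemma}[Finite clock implies linear rate]
\label{lem:clock}
Suppose Assumptions~\ref{ass:init}--\ref{ass:G} hold. If $s_\infty<\infty$, then
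\[
\lambda_*:=\inf_{t\geq0}\lmin(K_t)>0,\qquad\text{and hence}\qquad \Loss_t\leq\Loss_0\,e^{-2\lambda_*t/n}\quad\text{for all }t\geq0.
\]
\end{lemma}
Appendix~\ref{app:slow} contains the proofs of both lemmas. It is therefore enough to show that $s_\infty$ is finite, and we never need it to be small.

\section{Convergence to Zero Loss: $\alpha=1/2$}
\label{sec:zero}
\subsection{Finitely many saturation patterns}
We ask that $\sigma'$ be small only where $\sigma$ is near one of finitely many values.

\begin{assumption}
\label{ass:sat}
There are a finite set $S\subset\R$ and a constant $\kappa$ such that $\psi(u):=\dist(\sigma(u),S)$ satisfies
\[
\psi(u)\leq\kappa\min\big\{|\sigma'(u)|^{1/2},\ (1+|u|)\,|\sigma'(u)|\big\}\qquad\text{for all }u\in\R.
\]
\end{assumption}
Since $\sigma'$ is bounded, the inequality $\psi\leq C|\sigma'|$ is sufficient. It holds for tanh, erf and sine with $S=\{-1,1\}$, and for the logistic function with $S=\{0,1\}$. For arctan and softsign, take $S$ to be the two limits at infinity. Then $\psi\asymp(1+|u|)^{-1}$ and $\sigma'\asymp(1+|u|)^{-2}$, so the assumption holds as well.

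Define $J(\rb,\ub)=\sum_k|r_k|\,\psi(u_k)$. By the Cauchy--Schwarz inequality, Assumption~\ref{ass:sat} gives
\begin{equation}
\label{eq:J}
J(\rb,\ub)^2\leq n\kappa^2\,|\rb|\,|\rb\odot\sigma'(\ub)|,\qquad
J(\rb,\ub)\leq\kappa\,(\sqrt n+|\ub|)\,|\rb\odot\sigma'(\ub)|.
\end{equation}

Consider a neuron with $a\neq0$ that is at rest under a residual $\rb$. For each $k$, either $r_k=0$ or $\sigma(u_k)\in S$, and in addition $\rb\cdot\sigma(\ub)=0$. So $\sigma(\ub)$ is a linear combination of vectors that are orthogonal to $\rb$ and belong to the finite set
\[
\V=S^n\cup\{\eb_1,\dots,\eb_n\}.
\]
For $\tb\neq0$, let $\V_{\tb}=\{\vb\in\V:\tb\cdot\vb=0\}$, and let $P_{\tb}$ be the orthogonal projection onto the orthogonal complement of $\V_{\tb}$. Note that $P_{\tb}\tb=\tb$. The next lemma makes the preceding observation quantitative.

\begin{lemma}
\label{lem:proj}
For every $\tb\neq0$ there are $\eta_{\tb}\in(0,|\tb|/2]$ and $C_{\tb}<\infty$ with the following property. If $|\rb-\tb|\leq\eta_{\tb}$, then $\V_{\rb}\subseteq\V_{\tb}$, and for all $k\leq n$ and $\ub\in\R^n$,
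\[
|P_{\tb}\eb_k|\leq C_{\tb}|r_k|,\qquad
|P_{\tb}\,\sigma(\ub)|\leq C_{\tb}\big(|\rb\cdot\sigma(\ub)|+J(\rb,\ub)\big).
\]
\end{lemma}

\subsection{Convergence of the residual}
Monotonicity of the loss shows that $|\rb_t|$ converges, but $\rb_t$ could still wander near a sphere forever. We have no compactness of the parameters with which to exclude this. Lemma~\ref{lem:proj} provides a substitute. While $\rb_t$ is near $\tb$, a neuron's contribution to $P_{\tb}\fb_t$ is either small or changes at a speed \emph{quadratic} in the neuron's velocity, and the decrease of the loss pays for such changes. For a suitably chosen limit point $\tb$, all nearby limit points lie in the range of $P_{\tb}$, so the residual cannot travel between them.

\begin{lemma}[The residual converges]
\label{lem:residual}
Under Assumptions~\ref{ass:init}--\ref{ass:sat}, $\lim_{t\to\infty}\rb_t$ exists.
\end{lemma}
We prove Lemmas~\ref{lem:proj} and~\ref{lem:residual} in Appendix~\ref{app:residual}.

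\subsection{Identifying the limit}
Next we use an escape region, as in \citet{chizat2018} and \citet{petit2026}. Their conditions on the initial support are not available here, since $\rho_a$ may be a point mass. Lemma~\ref{lem:slow} takes their place: slow neurons wait until their output weights have acquired the right sign, and by then they are inside the region.

\begin{lemma}[Escape]
\label{lem:escape}
Suppose Assumptions~\ref{ass:init}--\ref{ass:sat} hold and $\rb_0\neq0$. If the direction $\tb_t$ converges as $t\to\infty$, then $s_\infty<\infty$.
\end{lemma}
The argument is in Appendix~\ref{app:escape}. If the limit in Lemma~\ref{lem:residual} were nonzero, then $\tb_t$ would converge while $s_\infty=\infty$, contrary to Lemma~\ref{lem:escape}. This proves:

\begin{corollary}
\label{cor:zero}
Under Assumptions~\ref{ass:init}--\ref{ass:sat}, $\Loss_t\to0$ for every $\yb\in\R^n$.
\end{corollary}

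\section{Convergence Rate of the Mean-Field Dynamics}
\label{sec:rate}
By Lemma~\ref{lem:proj}, the kernel can degenerate in a direction $\tb$ only if the parameters grow or $\fb_t$ approaches the span of $\V_{\tb}$. Since we now know that $\fb_t\to\yb$, the second possibility is a condition on the labels.

\begin{definition}
A vector $\yb\in\R^n$ is \emph{resonant} if it lies in the linear span of at most $n-1$ elements of $\V$.
\end{definition}
The resonant vectors form a finite union of hyperplanes that depends only on $n$ and $S$. In particular, labels that have a joint density are almost surely non-resonant. For tanh and $n=2$, resonance means that $y_1y_2(y_1^2-y_2^2)=0$.

We measure the size of the parameters by $N_t=1+(\E a_t^2)^{1/2}+(\E|\ub_t|^2)^{1/2}$.

\begin{lemma}[Weighted \L{}ojasiewicz inequality]
\label{lem:loj}
Suppose Assumptions~\ref{ass:init}--\ref{ass:sat} hold and $\rb_0\neq0$. There are $c>0$ and $t_0<\infty$ such that for all $t\geq t_0$,
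\begin{equation}
\label{eq:loj}
N_t\sqrt{D_t}\geq c\,|\rb_t|^{\iota},
\end{equation}
where $\iota=0$ if $\yb$ is non-resonant and $\iota=1$ otherwise.
\end{lemma}
Gradient inequalities weighted by the size of the parameters are familiar from the study of critical values at infinity \citep{kurdyka2000}. Here the path-length argument of \citet{lojasiewicz1963}, applied to $\log N_t$, controls the weight and leads to our main result.

\begin{theorem}[Global convergence at any initialization scale]
\label{thm:main}
Let $\alpha=1/2$ and $\beta>0$, and suppose Assumptions~\ref{ass:init}--\ref{ass:sat} hold.
\begin{enumerate}
\item[(i)] For every $\yb\in\R^n$, there are $C,\gamma>0$ such that $\Loss_t\leq C(1+t)^{-\gamma}$ for all $t\geq0$.
\item[(ii)] If $\yb$ is non-resonant, then $\lambda_*=\inf_{t\geq0}\lmin(K_t)>0$ and
\[
\Loss_t\leq\Loss_0\,e^{-2\lambda_*t/n}\qquad\text{for all }t\geq0.
\]
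Moreover, each neuron has a limit $(a_\infty,h_\infty)$, and $|a_t-a_\infty|+\sup_{\X}|h_t-h_\infty|\leq Ce^{-\lambda_*t/n}$.
\end{enumerate}
\end{theorem}
Lemma~\ref{lem:loj} and Theorem~\ref{thm:main} are established in Appendix~\ref{app:main}. For resonant labels, Lemmas~\ref{lem:clock} and~\ref{lem:escape} show that the linear rate can fail only if the direction $\tb_t$ has no limit.

\begin{remark}
The analysis of \eqref{eq:au} uses only that $G$ is positive definite and that $\ub_0$ has full support and a finite second moment. The bounds on $\Loss_t$ therefore also hold for MF $2$L NNs with linearly independent inputs and standard Gaussian first-layer weights, where $G_{kl}=\xb_k\cdot\xb_l$. For such data and activations, global convergence holds without the convergence hypothesis of \citet{chizat2018} and \citet{petit2026}.
\end{remark}

\section{Mean-Field Limit Uniformly in Time}
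\label{sec:uniform}
A uniformly positive kernel damps the difference between the finite and the limiting residuals. All remaining errors grow at a rate proportional to $|\rb_t|$, so Gr\"onwall's inequality can be applied on the bounded clock $s_t$.

\begin{theorem}[Uniform MF limit]
\label{thm:uniform}
Let $\alpha=1/2$. Suppose that Assumptions~\ref{ass:init}--\ref{ass:G} hold and that $\lambda_*>0$, as is the case under Assumption~\ref{ass:sat} for every non-resonant $\yb$. Then there are $C,c,\epsilon_0>0$ such that for all $\xb\in\X$, all $m_1,m_2$ and all $\epsilon\in(0,\epsilon_0]$, with probability at least $1-C(e^{-cm_1\epsilon^2}+e^{-cm_2\epsilon^2})$,
\[
\sup_{t\geq0}\big|f_t^{\mb}(\xb)-f_t(\xb)\big|\leq C\epsilon
\qquad\text{and}\qquad
\Loss_t^{\mb}\leq\Loss_0^{\mb}\,e^{-\lambda_*t/n}\quad\text{for all }t\geq0.
\]
\end{theorem}
Appendix~\ref{app:uniform} gives the proof. At any fixed confidence level, the error is $O(m_1^{-1/2}+m_2^{-1/2})$ over the whole of training, at test points as well as training points. In particular, the limits $t\to\infty$ and $m_1,m_2\to\infty$ commute, and the width needed to reach a given training loss does not depend on how small that loss is.

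\section{Failure of Convergence: $\alpha>1/2$}
\label{sec:counter}
The theorem of \citet{cvb2026} also covers $\beta=0$ and $\alpha>1/2$. In both cases, some condition on $\rho_a$ is unavoidable. For $\beta=0$ this is immediate, because $|f_t|\leq\sup|\sigma|\cdot\E|a_0|$. For $\alpha>1/2$ and $\beta>0$ the model can represent any labels, but all neurons start at $\ub_0=0$ and Lemma~\ref{lem:slow} is lost. They may then saturate in the wrong pattern.

\begin{proposition}
\label{prop:counter}
Let $\alpha>1/2$ and $\beta>0$. Let $\sigma=\tanh$, $\sigma_1=\mathrm{ReLU}$ and $\rho_{\zb}=\N(0,\mathrm{Id}_2)$, and let $\rho_a$ be uniform on $\{-\frac14,\frac14\}$. Take $\xb_1=(\omega,0)$ and $\xb_2=(0,4\omega)$. If $\omega$ is large enough, then for every $\yb\in[0.9,1]\times[0.4,0.5]$,
\[
\Loss_t\geq\frac1{50}\qquad\text{for all }t\geq0.
\]
\end{proposition}
We verify this in Appendix~\ref{app:counter}. The example satisfies Assumptions~\ref{ass:init}--\ref{ass:sat}, and its labels are non-resonant. So on the same data and with the same $\rho_a$, the limit with $\alpha=1/2$ converges at a linear rate.

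\section{Conclusions and Limitations}
We have shown that the $\mu$P limit of the P-$3$L NN fits any labels from any bounded initialization of its output layer. For almost all labels it does so at a linear rate, and finite networks follow it for all time. The classical MF scaling has no such guarantee.

The results have three main limitations. First, the rates and constants are not explicit, since Lemma~\ref{lem:residual} is proved by compactness. They may depend badly on $n$, on $\lmin(G)$ and on the distance from $\yb$ to the resonant set, whereas \citet{cvb2026} give an explicit rate when the output weights are large. Second, we prove only a polynomial rate for resonant labels. For tanh these include every label vector with a repeated entry, and hence binary labels. We do not know whether the linear rate can actually fail for them. Third, $\sigma_2$ must be bounded, as in the MF limit theorem of \citet{cvb2026}, so ReLU-like activations are allowed only in the first layer.

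\appendix

\section{Proofs of Lemmas~\ref{lem:slow} and~\ref{lem:clock}}
\label{app:slow}
\begin{proof}[Proof of Lemma~\ref{lem:slow}]
If $g\geq0$ has an $\mathtt L$-Lipschitz derivative, then
\[
0\leq g\big(u-g'(u)/\mathtt L\big)\leq g(u)-g'(u)^2/(2\mathtt L).
\]
Applying this to $\sigma-\inf\sigma$ and to $\sup\sigma-\sigma$ gives $\sigma'(u)^2\leq2\mathtt L\,|\sigma(u)-q_k|$ for all $u$ and $k$.

For $\eta>0$, consider the event $\{\max_k|\sigma(u_{0,k})-q_k|<\eta\}$. It says that $\ub_0$ lies in a nonempty open set, so it has positive probability. On this event, $|\sigma'(\ub_0)|\leq\sqrt{2n\mathtt L\eta}$. While $s_t\leq\bar s$, we have $|a_t|\leq\bar a:=a_{\max}+\beta\sqrt n\,\bar s\sup|\sigma|$, and therefore
\[
|\dot\ub_t|\leq\bar a\,\|G\|\,|\rb_t|\,\big(\sqrt{2n\mathtt L\eta}+\mathtt L\,|\ub_t-\ub_0|\big).
\]
Gr\"onwall's inequality yields $|\ub_t-\ub_0|\leq\sqrt{2n\eta/\mathtt L}\;e^{\bar a\|G\|\mathtt L\bar s}$. Since $\sigma$ is Lipschitz, the claim follows by taking $\eta$ small.
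\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
As $\sigma$ is not constant, the differences of elements of $\Q$ include a nonzero multiple of each $\eb_k$. So $\Q$ spans $\R^n$, and
\[
c_0:=\min_{|\vb|=1}\max_{\qb\in\Q}|\vb\cdot\qb|>0.
\]
Let $E_{\qb}$ be the event given by Lemma~\ref{lem:slow} with $\bar s=s_\infty$ and $\epsilon=c_0/2$. For a unit vector $\vb$, choose $\qb$ with $|\vb\cdot\qb|\geq c_0$. On $E_{\qb}$ we have $|\vb\cdot\sigma(\ub_t)|\geq c_0/2$ for all $t$. By \eqref{eq:Klower},
\[
\vb^\top K_t\vb\geq\frac{\beta c_0^2}{4}\min_{\qb\in\Q}\Pbb(E_{\qb})>0 .
\]
Finally, \eqref{eq:r} gives $\dot\Loss_t\leq-\lambda_*|\rb_t|^2=-(2\lambda_*/n)\Loss_t$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:proj} and~\ref{lem:residual}}
\label{app:residual}
\begin{proof}[Proof of Lemma~\ref{lem:proj}]
Since $\V$ is finite, we can choose $\eta_{\tb}\in(0,|\tb|/2]$ so that $|\rb\cdot\vb|\geq|\tb\cdot\vb|/2$ whenever $|\rb-\tb|\leq\eta_{\tb}$ and $\vb\in\V$. This gives $\V_{\rb}\subseteq\V_{\tb}$. It also gives a constant $C'$, depending on $\tb$, such that
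\[
|P_{\tb}\vb|\leq C'\,|\rb\cdot\vb|\qquad\text{for all }\vb\in\V.
\]
Indeed, the left-hand side vanishes on $\V_{\tb}$, and $|\rb\cdot\vb|$ is bounded below on the rest of $\V$. Taking $\vb=\eb_k$ proves the first inequality. For the second, write $\sigma(\ub)=\vb+\sum_k\delta_k\eb_k$ with $\vb\in S^n$ and $|\delta_k|=\psi(u_k)$. Then
\[
|P_{\tb}\,\sigma(\ub)|\leq C'\big(|\rb\cdot\vb|+J(\rb,\ub)\big)\leq C'\big(|\rb\cdot\sigma(\ub)|+2J(\rb,\ub)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:residual}]
The norm $|\rb_t|$ is non-increasing, and we may assume that its limit is positive. Let $\Omega$ be the set of limit points of $\rb_t$ as $t\to\infty$. It is nonempty and does not contain $0$. Choose $\tb\in\Omega$ for which $\V_{\tb}$ has the fewest elements, and write $P=P_{\tb}$. Suppose for contradiction that $\rb_t$ does not converge to $\tb$.

\medskip\noindent\textbf{Step 1: A direction in which the residual oscillates.}
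There is $\eta\in(0,\eta_{\tb}]$ such that $|\rb_t-\tb|>\eta$ at arbitrarily large times. Take $t_j\to\infty$ with $\rb_{t_j}\to\tb$ and $|\rb_{t_j}-\tb|<\eta$. Let $t_j'$ be the first time after $t_j$ at which $|\rb_t-\tb|=\eta$. Along a subsequence, $\rb_{t_j'}\to\tb'\in\Omega$ with $|\tb'-\tb|=\eta$.

Lemma~\ref{lem:proj} gives $\V_{\tb'}\subseteq\V_{\tb}$, and the choice of $\tb$ forces equality. Hence $P\tb'=\tb'$. The unit vector $\wb=(\tb'-\tb)/\eta$ therefore satisfies $P\wb=\wb$. Define $g_t=a_t\,\wb\cdot\sigma(\ub_t)$. Since $\E g_t=\wb\cdot(\yb-n\rb_t)$,
\begin{equation}
\label{eq:osc}
\big|\E g_{t_j'}-\E g_{t_j}\big|\longrightarrow n\eta .
\end{equation}

\medskip\noindent\textbf{Step 2: A bound for each neuron.}
Fix $\delta=\min\{1,n\eta/4\}$ and $t\in[t_j,t_j']$, so that Lemma~\ref{lem:proj} applies with $\rb=\rb_t$. Put
\[
X_t=|\rb_t\cdot\sigma(\ub_t)|,\qquad Y_t=|a_t|\,|\rb_t\odot\sigma'(\ub_t)|,\qquad J_t=J(\rb_t,\ub_t).
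\]
By \eqref{eq:au}, $|\dot a_t|=\beta X_t$ and $|\dot\ub_t|\leq\|G\|Y_t$. Since $P\wb=\wb$, Lemma~\ref{lem:proj} gives
\[
|w_k|\leq C|r_{t,k}|,\qquad|\wb\cdot\sigma(\ub_t)|\leq C(X_t+J_t).
\]
The first inequality in \eqref{eq:J}, together with $|\rb_t|\leq|\rb_0|$, gives $|a_t|J_t^2\leq CY_t$.

Suppose $|g_t|\geq\delta$. If $J_t>X_t$, then $\delta\leq C|a_t|J_t$, and so $\delta J_t\leq C|a_t|J_t^2\leq CY_t$. Whether or not $J_t>X_t$, we conclude that $|\wb\cdot\sigma(\ub_t)|\leq C(X_t+Y_t/\delta)$. Now
\[
\dot g_t=\dot a_t\,\wb\cdot\sigma(\ub_t)+a_t\big(\wb\odot\sigma'(\ub_t)\big)\cdot\dot\ub_t ,
\]
and the last term is at most $CY_t^2$ in absolute value because $|w_k|\leq C|r_{t,k}|$. Therefore
\begin{equation}
\label{eq:quad}
|\dot g_t|\,\mathbf 1_{\{|g_t|\geq\delta\}}\leq\frac C\delta\,(X_t^2+Y_t^2).
\end{equation}

\medskip\noindent\textbf{Step 3: Comparison with the loss.}
Let $\chi(g)=\sign(g)\max\{|g|-\delta,0\}$, so that $|\chi(g)-g|\leq\delta$. The function $t\mapsto\chi(g_t)$ is locally Lipschitz, and for almost every $t$ its derivative is bounded in absolute value by the left-hand side of \eqref{eq:quad}. By \eqref{eq:r} and \eqref{eq:Klower}, $\E[X_t^2+Y_t^2]\leq-C\dot\Loss_t$. Integrating \eqref{eq:quad} over $[t_j,t_j']$ and taking expectations gives
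\[
\big|\E g_{t_j'}-\E g_{t_j}\big|\leq2\delta+\frac C\delta\big(\Loss_{t_j}-\Loss_{t_j'}\big).
\]
The last term tends to zero because $\Loss_t$ converges. With \eqref{eq:osc}, this gives $n\eta\leq2\delta\leq n\eta/2$, a contradiction.
\end{proof}

\section{Proof of Lemma~\ref{lem:escape}}
\label{app:escape}
Suppose that $\tb_t\to\tb$ and $s_\infty=\infty$. Since $\Q$ spans $\R^n$, there is $\qb\in\Q$ with $\tb\cdot\qb\neq0$. Changing the signs of $a_t$, $\yb$ and $\rb_t$ together preserves \eqref{eq:au} and the assumptions, so we may assume $\tb\cdot\qb>0$. Put $\phi(\ub)=\tb\cdot\sigma(\ub)$, and choose a level $\ell\in(0,\tb\cdot\qb)$ outside the finite set $\{\tb\cdot\vb:\vb\in S^n\}$.

\medskip\noindent\textbf{Step 1: An invariant region.}
The distance from $\phi(\ub)$ to that finite set is at most $J(\tb,\ub)$. So $J(\tb,\cdot)$ is bounded away from zero on $\{\phi=\ell\}$, and by \eqref{eq:J} there is $c_1>0$ with $|\tb\odot\sigma'(\ub)|\geq c_1$ on this level set. Since $\sigma$ and $\sigma'$ are bounded and $\tb_t\to\tb$, there is $t_0$ such that for all $t\geq t_0$,
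\begin{align}
\tb_t\cdot\sigma(\ub)&\geq\ell/2 &&\text{if }\phi(\ub)\geq\ell,\label{eq:in1}\\
\big(\tb\odot\sigma'(\ub)\big)^\top G\,\big(\tb_t\odot\sigma'(\ub)\big)&\geq\lmin(G)\,c_1^2/2 &&\text{if }\phi(\ub)=\ell.\label{eq:in2}
\end{align}
We claim that a neuron that lies in $\mathcal A=\{(a,\ub):a>0,\ \phi(\ub)>\ell\}$ at some time $t\geq t_0$ stays there. Up to a first exit time, $a_t$ increases by \eqref{eq:in1}. At that time we would thus have $a_t>0$, $\phi(\ub_t)=\ell$ and $\frac d{dt}\phi(\ub_t)\leq0$. But $\frac d{dt}\phi(\ub_t)$ equals $a_t|\rb_t|$ times the left-hand side of \eqref{eq:in2}, so it is positive. This proves the claim.

\medskip\noindent\textbf{Step 2: The region has positive mass.}
Since $\tb_t\cdot\qb\to\tb\cdot\qb>0$ and $s_\infty=\infty$, there is $t_1\geq t_0$ with
\[
\beta\int_0^{t_1}\rb_t\cdot\qb\,dt\geq a_{\max}+1 .
\]
Apply Lemma~\ref{lem:slow} with $\bar s=s_{t_1}$ and with $\epsilon$ so small that $\beta\epsilon s_{t_1}<1$ and $\epsilon<\tb\cdot\qb-\ell$. On an event of probability $p>0$, we obtain
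\[
a_{t_1}\geq a_0+\beta\int_0^{t_1}\rb_t\cdot\qb\,dt-\beta\epsilon s_{t_1}>0,\qquad
\phi(\ub_{t_1})\geq\tb\cdot\qb-\epsilon>\ell .
\]

\medskip\noindent\textbf{Step 3: Contradiction.}
On this event the neuron is in $\mathcal A$ for all $t\geq t_1$. By \eqref{eq:Klower} and \eqref{eq:in1}, $D_t\geq\beta p\ell^2/4$ for $t\geq t_1$. By \eqref{eq:norm}, $|\rb_t|$ then decays exponentially, which contradicts $s_\infty=\infty$.\qed

\section{Proofs of Lemma~\ref{lem:loj} and Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}[Proof of Lemma~\ref{lem:loj}]
By compactness, there is a finite set $\Theta$ of unit vectors such that the balls with centers $\tb\in\Theta$ and radii $\eta_{\tb}$ cover the unit sphere. Given $t$, choose $\tb\in\Theta$ with $|\tb_t-\tb|\leq\eta_{\tb}$. Apply Lemma~\ref{lem:proj} with $\rb=\tb_t$, and then the second inequality in \eqref{eq:J}:
\[
|P_{\tb}\fb_t|\leq C\,\E\big[|a_t|\,|\tb_t\cdot\sigma(\ub_t)|\big]+C\,\E\big[(\sqrt n+|\ub_t|)\,|a_t|\,|\tb_t\odot\sigma'(\ub_t)|\big].
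\]
The Cauchy--Schwarz inequality and \eqref{eq:Klower} give
\begin{equation}
\label{eq:Pf}
|P_{\tb}\fb_t|\leq CN_t\sqrt{D_t},
\end{equation}
with one constant for all $\tb\in\Theta$.

On the other hand, $P_{\tb}\fb_t=P_{\tb}\yb-n|\rb_t|P_{\tb}\tb_t$. By Corollary~\ref{cor:zero}, there is $t_0$ such that for $t\geq t_0$ we have $|\rb_t|\leq1$, and $n|\rb_t|\leq|P_{\tb}\yb|/2$ for all those $\tb\in\Theta$ with $P_{\tb}\yb\neq0$. Let $t\geq t_0$.
\begin{itemize}
\item If $P_{\tb}\yb\neq0$, then $|P_{\tb}\fb_t|\geq|P_{\tb}\yb|/2\geq c\geq c|\rb_t|$.
\item If $P_{\tb}\yb=0$, then $\yb$ lies in the span of $\V_{\tb}$, which has dimension at most $n-1$, so $\yb$ is resonant. Moreover, $P_{\tb}\tb=\tb$ and $\eta_{\tb}\leq1/2$ give $|P_{\tb}\tb_t|\geq1/2$, and so $|P_{\tb}\fb_t|\geq n|\rb_t|/2$.
\end{itemize}
In both cases, \eqref{eq:loj} follows from \eqref{eq:Pf}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
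If $\rb_0=0$, then nothing moves, $s_\infty=0$, and Lemma~\ref{lem:clock} applies. Assume $\rb_0\neq0$. The function $N_t$ is locally Lipschitz. By \eqref{eq:au} and \eqref{eq:Klower}, for almost every $t$,
\[
\dot N_t\leq(\E\dot a_t^2)^{1/2}+(\E|\dot\ub_t|^2)^{1/2}\leq C|\rb_t|\sqrt{D_t}.
\]
For $t\geq t_0$, \eqref{eq:loj} gives $\sqrt{D_t}\leq CN_t|\rb_t|^{-\iota}D_t$. Using \eqref{eq:norm}, we find a constant $p>0$ such that
\begin{equation}
\label{eq:logN}
\frac d{dt}\log N_t\leq-p\,|\rb_t|^{-\iota}\,\frac d{dt}|\rb_t|\qquad\text{for almost every }t\geq t_0.
\end{equation}

Suppose $\yb$ is non-resonant, so that $\iota=0$. Integrating \eqref{eq:logN} gives $N_t\leq N_{t_0}e^{p|\rb_{t_0}|}$, and then \eqref{eq:loj} gives $D_t\geq c$ for $t\geq t_0$. By \eqref{eq:norm}, $s_\infty<\infty$, and Lemma~\ref{lem:clock} yields $\lambda_*>0$ and the bound on $\Loss_t$. Since $s_\infty<\infty$, the weight $a_t$ is uniformly bounded. So \eqref{eq:mf} gives
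\[
|\dot a_t|+\sup_{\X}|\dot h_t|\leq C|\rb_t|\leq Ce^{-\lambda_*t/n},
\]
and integrating over $[t,\infty)$ completes the proof of (ii). This also proves (i) for non-resonant $\yb$.

Suppose $\yb$ is resonant, so that $\iota=1$. Integrating \eqref{eq:logN} gives $N_t\leq C|\rb_t|^{-p}$, and then \eqref{eq:loj} gives $D_t\geq c|\rb_t|^{2+2p}$ for $t\geq t_0$. By \eqref{eq:norm}, $\frac d{dt}|\rb_t|^{-(2+2p)}\geq c$ for $t\geq t_0$. Hence (i) holds with $\gamma=1/(1+p)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:uniform}}
\label{app:uniform}
Fix $\xb\in\X$. All constants below are uniform in $\xb$, and $\epsilon_0\leq1$ is decreased finitely many times. Since $\lambda_*>0$, we have $s_\infty<\infty$. So every MF neuron satisfies
\begin{equation}
\label{eq:mfbd}
|a_t|\leq C,\qquad|\dot a_t|+|\dot\ub_t|\leq C|\rb_t|,\qquad|\ub_t-\ub_0|\leq C .
\end{equation}

\medskip\noindent\textbf{Step 1: The first layer.}
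The variables $\sigma_1(\zb_j\cdot\xb')$ are sub-Gaussian uniformly in $\xb'\in\X$, so their pairwise products are uniformly sub-exponential. By Bernstein's inequality \citep[Section 2.8]{vershynin2018}, with probability at least $1-Ce^{-cm_1\epsilon^2}$ we have $|\hat\Gf-\Gf|\leq\epsilon$ at all pairs of points from $\{\xb_1,\dots,\xb_n,\xb\}$. From now on we condition on a first layer with this property. For $\epsilon_0$ small, $\lmin(\hat G)\geq\lmin(G)/2$.

Let $\gb=(\Gf(\xb_k,\xb))_{k\leq n}$, $\bb=G^{-1}\gb$ and $\tau^2=\Gf(\xb,\xb)-\gb\cdot\bb$. Define $\hat\bb$ and $\hat\tau^2$ in the same way from $\hat\Gf$. Inversion and the square root are Lipschitz near $G$, so
\begin{equation}
\label{eq:first}
\|\hat G-G\|+\|\hat G^{1/2}-G^{1/2}\|+|\hat\bb-\bb|+|\hat\tau^2-\tau^2|\leq C\epsilon .
\end{equation}
Write $\ub_{i,t}=(h_{i,t}(\xb_k))_{k\leq n}$. By \eqref{eq:finite}, $\zeta_i=h_{i,t}(\xb)-\hat\bb\cdot\ub_{i,t}$ does not depend on $t$. Put $\xib_i=\hat G^{-1/2}\ub_{i,0}$. Since $h_{i,0}$ is conditionally Gaussian with covariance $\hat\Gf$, the triples $(a_{i,0},\xib_i,\zeta_i)$ are i.i.d.\ with law $\rho_a\times\N(0,\mathrm{Id}_n)\times\N(0,\hat\tau^2)$. The same reasoning applies to \eqref{eq:mf}. Thus
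\begin{equation}
\label{eq:test}
f_t^{\mb}(\xb)=\frac1{m_2}\sum_i a_{i,t}\,\sigma(\hat\bb\cdot\ub_{i,t}+\zeta_i),\qquad
f_t(\xb)=\E\big[a_t\,\sigma(\bb\cdot\ub_t+\tau Z)\big],
\end{equation}
where $Z\sim\N(0,1)$ is independent of $(a_0,\ub_0)$.

\medskip\noindent\textbf{Step 2: Sampling the MF neurons.}
Let $(\bar a_{i,t},\bar\ub_{i,t})$ solve the first two equations of \eqref{eq:au}, driven by the MF residual $\rb_t$, from the initial point $(a_{i,0},G^{1/2}\xib_i)$. These are i.i.d.\ copies of $(a_t,\ub_t)$. Let $F_i(t)$ be any one entry of
\begin{equation}
\label{eq:F}
\mathsf k(\bar a_{i,t},\bar\ub_{i,t};G),\qquad
\bar a_{i,t}\,\sigma(\bar\ub_{i,t}),\qquad\text{or}\qquad
\bar a_{i,t}\,\sigma(\bb\cdot\bar\ub_{i,t}+\zeta_i).
\end{equation}
By \eqref{eq:mfbd}, the $F_i$ are i.i.d.\ Lipschitz functions with $|F_i|\leq C$ and $|\dot F_i(t)|\leq C|\rb_t|$ almost everywhere. Put $H(t)=m_2^{-1}\sum_i(F_i(t)-\E F_i(t))$. Bounding first moments by standard deviations,
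\[
\E\sup_{t\geq0}|H(t)|\leq\E|H(0)|+\int_0^\infty\E|\dot H(t)|\,dt\leq\frac{C(1+s_\infty)}{\sqrt{m_2}} .
\]
Changing one neuron changes $\sup_t|H(t)|$ by at most $C/m_2$. McDiarmid's inequality therefore gives $\Pbb(\sup_t|H(t)|>\epsilon)\leq Ce^{-cm_2\epsilon^2}$. (When $m_2\epsilon^2$ is below a constant, this holds trivially after enlarging $C$.) By Gaussian concentration, $m_2^{-1}\sum_i|\xib_i|\leq\sqrt n+1$ with probability at least $1-e^{-m_2/2}$.

We work on the event where this last bound holds and $\sup_t|H(t)|\leq\epsilon$ for all entries in \eqref{eq:F}. It has the probability required by the theorem.

\medskip\noindent\textbf{Step 3: Stability.}
The finite residual satisfies $\frac{d}{dt}\hat\rb_t=-\hat K_t\hat\rb_t/n$ with $\hat K_t=m_2^{-1}\sum_i\mathsf k(a_{i,t},\ub_{i,t};\hat G)$. Define
\[
\db_t=\hat\rb_t-\rb_t,\qquad
\Delta_t=\frac1{m_2}\sum_i\big(|a_{i,t}-\bar a_{i,t}|+|\ub_{i,t}-\bar\ub_{i,t}|\big).
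\]
By \eqref{eq:first} and Step 2, $\Delta_0+|\db_0|+\|\hat K_0-K_0\|\leq C\epsilon$. So for $\epsilon_0$ small,
\[
T:=\inf\{t\geq0:\|\hat K_t-K_t\|\geq\lambda_*/2\}>0 .
\]
On $[0,T)$ we have $\lmin(\hat K_t)\geq\lambda_*/2$, and so $|\hat\rb_t|\leq Ce^{-\lambda_*t/(2n)}$. By \eqref{eq:finite}, $\max_i|a_{i,t}|\leq C$ on $[0,T)$, with $C$ independent of $T$. For bounded $a$ and $G$, the map $\mathsf k$ is Lipschitz in all its arguments. Step 2 then gives
\begin{equation}
\label{eq:dK}
\|\hat K_t-K_t\|\leq C(\Delta_t+\epsilon)\qquad\text{on }[0,T).
\end{equation}

The velocity of a neuron is linear in the residual, with coefficients that are bounded and Lipschitz in $(a,\ub,G)$ on the same range. Also, $n\dot\db_t=-\hat K_t\db_t-(\hat K_t-K_t)\rb_t$. Hence there is a constant $C_1$ such that, almost everywhere on $[0,T)$,
\[
\dot\Delta_t\leq C_1|\db_t|+C|\rb_t|(\Delta_t+\epsilon),\qquad
\frac d{dt}|\db_t|\leq-\frac{\lambda_*}{2n}|\db_t|+C|\rb_t|(\Delta_t+\epsilon).
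\]
The combination $\Psi_t=\epsilon+\Delta_t+(2nC_1/\lambda_*)|\db_t|$ therefore satisfies $\dot\Psi_t\leq C|\rb_t|\Psi_t$. This gives $\Psi_t\leq\Psi_0e^{Cs_\infty}\leq C\epsilon$ on $[0,T)$.

By \eqref{eq:dK}, if $\epsilon_0$ is small then $\|\hat K_t-K_t\|\leq\lambda_*/4$ on $[0,T)$, and continuity forces $T=\infty$. So $\Delta_t\leq C\epsilon$ and $\lmin(\hat K_t)\geq\lambda_*/2$ for all $t$. The latter gives $\Loss_t^{\mb}\leq\Loss_0^{\mb}e^{-\lambda_*t/n}$.

\medskip\noindent\textbf{Step 4: The output at $\xb$.}
By \eqref{eq:test}, \eqref{eq:mfbd} and \eqref{eq:first},
\[
\Big|f_t^{\mb}(\xb)-\frac1{m_2}\sum_i\bar a_{i,t}\,\sigma(\bb\cdot\bar\ub_{i,t}+\zeta_i)\Big|
\leq C\Delta_t+C\,|\hat\bb-\bb|\,\frac1{m_2}\sum_i|\bar\ub_{i,t}|\leq C\epsilon .
\]
By Step 2, the average on the left is within $\epsilon$ of $\E[a_t\sigma(\bb\cdot\ub_t+\hat\tau Z)]$. It remains to replace $\hat\tau$ by $\tau$. Write the Gaussian of larger variance as the other one plus an independent centered Gaussian of variance $|\hat\tau^2-\tau^2|$. A first-order Taylor expansion gives, for every $v\in\R$,
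\[
\big|\E\sigma(v+\hat\tau Z)-\E\sigma(v+\tau Z)\big|\leq\frac{\mathtt L}2\,|\hat\tau^2-\tau^2|\leq C\epsilon .
\]
Together with \eqref{eq:test}, these three bounds give $\sup_t|f_t^{\mb}(\xb)-f_t(\xb)|\leq C\epsilon$.\qed

\section{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}
For $z\sim\N(0,1)$, we have $\E\max\{z,0\}=1/\sqrt{2\pi}$ and $\E\max\{z,0\}^2=1/2$. Hence
\[
G=\omega^2\begin{pmatrix}1/2&2/\pi\\2/\pi&8\end{pmatrix}.
\]
Let $(a,\ub)$ be the trajectory that starts from $(\frac14,0)$. Since tanh is odd, the trajectory from $(-\frac14,0)$ is $(-a,-\ub)$, and so $\fb=a\,\sigma(\ub)$. Rescale time by $\omega^2$, and put $b=\beta/\omega^2$ and $p_k=\sigma'(u_k)$. Then $r_k=(y_k-a\sigma(u_k))/2$ and
\begin{equation}
\label{eq:ex}
\dot a=b\,\rb\cdot\sigma(\ub),\qquad
\dot u_1=a\Big(\frac12r_1p_1+\frac2\pi r_2p_2\Big),\qquad
\dot u_2=a\Big(\frac2\pi r_1p_1+8r_2p_2\Big).
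\end{equation}
We will use that $e^{-2u}\leq\sigma'(u)\leq4e^{-2u}$ for $u\geq0$.

\medskip\noindent\textbf{Step 1: A trapping region.}
For $R>0$, let
\[
\mathcal B=\big\{\tfrac15\leq a\leq\tfrac45,\ \ u_1\geq R,\ \ u_2-u_1\geq R\big\}.
\]
On $\mathcal B$ we have $r_1\geq1/20$, $|r_2|\leq1$ and $p_2\leq4e^{-2R}p_1$. Since $2/\pi>1/2$, \eqref{eq:ex} shows that $\dot u_1>0$ and $\dot u_2-\dot u_1>0$ on $\mathcal B$ when $R$ is large. As $R\to\infty$, $2\rb\cdot\sigma(\ub)-(y_1+y_2-2a)$ tends to zero uniformly on $\mathcal B$, and $y_1+y_2\in[1.3,1.5]$. So for large $R$ we also have $\dot a>0$ where $a=1/5$ and $\dot a<0$ where $a=4/5$. Fix such an $R$, which does not depend on $b$ or $\yb$. Then $\mathcal B$ is forward invariant.

\medskip\noindent\textbf{Step 2: The trajectory enters it.}
Since $|\rb|\leq|\yb|/2$ and $|\sigma(\ub)|\leq\sqrt2$, we have $|\dot a|\leq b$. Up to time $T=1/(20b)$, it follows that $a\in[\frac15,\frac3{10}]$, and hence that $r_1,r_2\geq1/20$. On this interval both coordinates of $\ub$ increase, and \eqref{eq:ex} gives
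\[
\dot u_1\geq\frac{e^{-2u_1}}{200},\qquad\dot u_2\geq\frac4\pi\,\dot u_1 .
\]
So at time $T$, $e^{2u_1}\geq1+T/100$ and $u_2-u_1\geq(4/\pi-1)u_1$. If $\omega$ is large, then so is $T$, and the trajectory is in $\mathcal B$ at time $T$.

\medskip\noindent\textbf{Step 3: The loss.}
On $\mathcal B$ we have $f(\xb_2)\geq f(\xb_1)$, while $y_1-y_2\geq0.4$. Therefore
\[
\Loss\geq\frac18\big(f(\xb_2)-f(\xb_1)+y_1-y_2\big)^2\geq\frac1{50}
\]
at all times after $T$. Since the loss is non-increasing, the bound holds at all times.\qed

\end{document}
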